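\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\title{Inverse probability weighting slows down deep logistic regression with case-control data on rare events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-parametric logistic model can be fitted to case-control data by training a deep ReLU network on an inverse probability weighted loss. We show that, when cases are rare, the weights can cancel the whole benefit of the design. Suppose that $n$ cases and $n$ controls are sampled, the log-odds has smoothness $\beta$ in $p$ variables, and the case proportion is $P_1\asymp n^{-\alpha}$, with $\alpha$ below an explicit threshold. At fixed width, and at all but a vanishing fraction of depths, every minimizer of the weighted loss has worst-case error at least $(nP_1)^{-\beta/(2\beta+p)}$ up to logarithmic factors, even if $P_1$ is known. This rate is attained. The same networks, trained without weights and shifted by a constant, achieve $n^{-\beta/(2\beta+p)}$ up to logarithmic factors. The proof turns an accurate fit into a network with three more layers and a much smaller training loss, and shows that this cannot happen at many depths.
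\end{abstract}

\noindent{\em MSC:} 62G08 \ 62D05 \ 62J12\\
{\em Some key words}: Case-control sampling; Empirical risk minimization; Inverse probability weighting; Lower bound; Rare events.

\section{Introduction}\label{intro}

Many binary outcomes are rare in the population but common in a small high-risk group. Let $Y\in\{0,1\}$ be such an outcome and $X$ a $p$-dimensional covariate vector. The non-parametric logistic model is
\begin{equation}\label{model}
\PP(Y=1\mid X)=\psi(g(X)),\qquad \psi(v)=\frac{e^v}{1+e^v},
\end{equation}
where $g$ has smoothness $\beta$. A random sample of size $n$ contains only about $nP_1$ cases, where $P_1=\PP(Y=1)$. A case-control study raises this number to order $n$ by sampling the two outcomes separately.

There are two classical corrections for the resulting bias. One weights the likelihood by inverse sampling probabilities \cite{manski}. The other fits the unweighted likelihood and then adds a constant, or offset, to the log-odds \cite{prentice}. In linear models weighting is less efficient, but it targets the population fit under misspecification \cite{scott,fithian}. For rare events with fixed slopes, \cite{wang} proved that the two corrections converge at the same rate and compared their limiting variances. For neural networks, \cite{byrd,menon} observed that weights lose their effect once the training data are separated, and \cite{zhao} studied their effect early in training.

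Shi, Zheng and Yu \cite{shi} applied weighting to model (\ref{model}). They estimate $P_1$ from an external covariate mean and minimize the weighted loss over multi-layer perceptrons (MLPs). For a fixed population, they report Stone's rate $n^{-\beta/(2\beta+p)}$ \cite{stone} for MLPs of fixed width and growing depth. Since the design is meant for small $P_1$, one would like this rate to hold uniformly as $P_1\to0$. There is some reason to expect it. The offset estimator has this property in the model considered below, and for a histogram the two corrections give identical fits.

We show that the extension fails for MLPs, and we find the rate that replaces it. For $P_1\asymp n^{-\alpha}$ and an explicit range of $\alpha$, the rates are as follows, up to logarithmic factors.
\begin{center}
\begin{tabular}{ll}
\toprule
Unweighted loss with offset, tuned depth & at most $n^{-\beta/(2\beta+p)}$\\
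Weighted loss, tuned depth & at most $(nP_1)^{-\beta/(2\beta+p)}$\\
Weighted loss, all but a vanishing fraction of depths & at least $(nP_1)^{-\beta/(2\beta+p)}$\\
\bottomrule
\end{tabular}
\end{center}
The first two lines follow from standard arguments, and the third is our main result. It says that the effective sample size of the weighted estimator is the number of cases that random sampling would have supplied anyway. At the depths proposed in \cite{shi}, and for $p\le2\beta$, the exponent can be nearly halved.

The closest lower bounds concern regression. It is known that heavy tails and heteroscedasticity can slow down least squares \cite{han,kuchibhotla}. For deep ReLU networks, \cite{fan} proved sharp lower bounds under heavy tails, handling the stochastic error by constructing a bad approximate minimizer. The recent paper \cite{looping} bounds the risk of all near-minimizers by showing that a large training gain forces a large error. These arguments charge a network for what it cannot approximate or for the noise that it fits. At the network size of \cite{shi}, both charges are only of the order of Stone's rate. Our bound has a different source. The class contains an accurate fit, but its capacity is better rewarded elsewhere, by noise in a group of negligible mass. We establish this by comparing optimal training losses across depths. The argument covers every minimizer and plain MLPs with unrestricted parameters, at the price of a small exceptional set of depths. We know of no earlier separation in rate between the two corrections for non-parametric network estimators.

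Section \ref{method} defines the estimators. Section \ref{theory} states the results, and Section \ref{example} describes the populations behind the lower bound. Section \ref{conclu} discusses what remains open. The proofs are in the Appendix.

\section{Method}\label{method}

\subsection{Model specification}

Let $X=(X^{(1)},\ldots,X^{(p)})$ have distribution $F$ on $[0,1]^p$, and let (\ref{model}) hold. The data $\cS=\{(y_i,x_i)\}_{i=1}^{2n}$ consist of independent samples of $n$ cases and $n$ controls. As in \cite{shi}, the error of a function $u$ is
\[
\|u-g\|_1=\int|u-g|\,dF .
\]
For a known function $h$, write $\mu=\E h(X)$ and $\mu_y=\E(h(X)\mid Y=y)$. Let $\hat\mu_y$ be the sample mean of $h$ in class $y$, and let $\tilde\mu$ be an external estimate of $\mu$. The first-step estimator of \cite{shi} is
\[
\hat P_1=(\tilde\mu-\hat\mu_0)/(\hat\mu_1-\hat\mu_0).
\]
We set it to $1/2$ if this ratio does not lie in $(0,1)$.

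Throughout, $\beta,p\in\mathbb N^+$ and $\alpha\in(0,1)$ are fixed, $n$ is sufficiently large, and
\[
\pi=n^{-\alpha},\qquad \kappa=\frac{p}{2\beta+p},\qquad \rho_n=(n\pi)^{-\beta/(2\beta+p)},\qquad B=C_0\log n .
\]
Here $C_0\ge2$ is any constant that is large enough in terms of $\beta$ and $p$. Let $\mathcal W_A^\beta$ be the set of continuous functions on $[0,1]^p$ whose weak derivatives of orders $0,\ldots,\beta$ are bounded by $A$. The letters $c$ and $C$ denote positive constants that depend only on quantities declared to be fixed.

\subsection{Functional approximation}

Let $\cG(W,D)$ be the set of functions $[0,1]^p\to[-B,B]$ computed by an MLP with activation $\sigma(v)=\max\{v,0\}$, at most $D$ hidden layers, and at most $W$ units per hidden layer. There are no skip connections and no bounds on the parameters. We always take $W\ge2p+10$, so there are at most $2W^2D$ parameters. Put
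\[
V(W,D)=W^2D^2\log(WD).
\]
We use two published facts.
\begin{itemize}
\item[(F1)] The pseudo-dimension of $\cG(W,D)$ is at most $CV(W,D)$ \cite{bartlett}. Hence, on any set of at most $2n$ points, the class has a $1/n$-cover in the maximum norm whose size has logarithm at most $CV(W,D)\log n$ \cite[Theorem 12.2]{anthony}.
\item[(F2)] There is a constant $W_0$ such that, for $W,D\ge W_0$ and $A>0$, every function in $\mathcal W_A^\beta$ is within uniform distance
\[
CA\{WD/(\log W\log D)\}^{-2\beta/p}
\]
of an MLP of width at most $W$ and depth at most $D-1$ \cite[Corollary 3.1]{jiao}.
\end{itemize}
The spare layer in (F2) can be used to truncate the output. We take $W_0\ge2p+10$, and large enough that (F2) also holds for $\beta=p=1$.

\subsection{Model estimation}

Let $l_y(v)=\log(1+e^v)-yv$. For $q\in(0,1)$ define
\begin{equation}\label{obj}
L_q(u)=\sum_i w_{y_i}\,l_{y_i}(u(x_i)),\qquad w_1=q,\quad w_0=1-q .
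\end{equation}
The objective of \cite{shi} is $L_q/n$ with $q=\hat P_1$. Its infimum need not be attained, so we call $u\in\cG(W,D)$ a \emph{minimizer} if
\[
L_q(u)<\inf_{\cG(W,D)}L_q+1/n.
\]
This includes all exact minimizers.

A \emph{weighted estimator} $\widehat g_n$ is a minimizer with $q=P_1$ or $q=\hat P_1$. An \emph{offset estimator} is $\check g_n=\widetilde g_n-\gamma$, where $\widetilde g_n$ is a minimizer with $q=1/2$ and $\gamma=\log\{(1-P_1)/P_1\}$.

\section{Theoretical results}\label{theory}

We first give upper bounds for both estimators, then the lower bound for the weighted one, and then its consequences for particular architectures. We use the following assumptions.

\begin{assumption}\label{a1}
$g\in\mathcal W_B^\beta$.
\end{assumption}

\begin{assumption}\label{a2}
$P_1\le3\pi$, and $\pi/2\le\psi(g(x))\le1/2$ for all $x$.
\end{assumption}

\begin{assumption}\label{a3}
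$F$ has a density bounded by $c_1$.
\end{assumption}

\begin{assumption}\label{a4}
$h(x)=1\{x^{(1)}\le1/2\}$, $\mu\le2\pi$ and $\mu_1\ge1/3$. The summary $\tilde\mu$ is either $\mu$ itself or the mean of $h$ over an independent sample from $F$ of size at least $n$.
\end{assumption}

\noindent The radius in {\it Assumption \ref{a1}} has to grow like $\log n$, because otherwise $P_1$ could not be of order $\pi$. {\it Assumption \ref{a2}} says that cases are rare and that nobody's risk is far below the average, although some risks may be far above it. {\it Assumptions \ref{a3}} and {\it \ref{a4}} are not needed for the upper bounds, and imposing them makes a lower bound stronger. The latter ensures that the first step is accurate. Indeed,
\[
\hat P_1-P_1=\frac{(\tilde\mu-\mu)-P_1(\hat\mu_1-\mu_1)-(1-P_1)(\hat\mu_0-\mu_0)}{\hat\mu_1-\hat\mu_0}.
\]
The numerator is centered with variance $O(\pi/n)$, and the denominator exceeds $1/4$ with probability tending to one. Hence, uniformly,
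\begin{equation}\label{phat}
\hat P_1/P_1-1=O_p\big((n\pi)^{-1/2}\big)=o_p(\rho_n).
\end{equation}

Let $\cP_n$ be the set of laws satisfying Assumptions \ref{a1} and \ref{a2}. Let $\cP_n(c_1)$ be the set satisfying all four, and put $\cP_n(\infty)=\bigcup_{c_1<\infty}\cP_n(c_1)$. We say that $(W,D)$ is \emph{tuned to $m$} if $W,D\ge W_0$ and $(WD)^2$ is within a factor $\log^5n$ of $m^\kappa$.

\begin{thm}\label{thm1}
Uniformly over $\cP_n$ and over measurable choices of minimizers:
\begin{itemize}
\item[i)] if $(W,D)$ is tuned to $n\pi$ and $q=P_1$, then $\E\|\widehat g_n-g\|_1\le\rho_n\log^Cn$;
\item[ii)] if $(W,D)$ is tuned to $n$, then $\E\|\check g_n-g\|_1\le n^{-\beta/(2\beta+p)}\log^Cn$.
\end{itemize}
\end{thm}

Under Assumption \ref{a4}, computing the offset from $\hat P_1$ adds only $O_p((n\pi)^{-1/2})$ to the error in ii), by (\ref{phat}). The total is still polynomially smaller than $\rho_n$.

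Now fix $\delta\in(0,1)$ and one of the two choices $q=P_1$ and $q=\hat P_1$. We say that $(W,D)$ \emph{reaches accuracy $\rho$ on $\cP$} if, under each law in $\cP$,
\[
\PP\big(\text{some minimizer $u$ of $L_q$ in $\cG(W,D)$ has }\|u-g\|_1<\rho\big)\ge\delta .
\]
If an architecture does not reach accuracy $\rho$, then under some law in $\cP$, with probability greater than $1-\delta$, \emph{every} minimizer has error at least $\rho$. The main theorem counts the architectures that reach a given accuracy.

\begin{thm}\label{thm2}
Let $k$, $\bar D$ and $\bar W\ge2p+10$ be positive integers, which may depend on $n$. Put $K=k^p$ and $V=V(\bar W,\bar D)$, and suppose that
\begin{equation}\label{cond}
K\ge(n\pi)^\kappa,\qquad (K+V)\log^5n\le n\pi,\qquad \pi V\log^3n\le K .
\end{equation}
Then, for either choice of $q$, the following hold.
\begin{itemize}
\item[i)] The number of depths $D\le\bar D$ for which $(\bar W,D)$ reaches accuracy $ck^{-\beta}$ on $\cP_n(\infty)$ is at most
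\[
CV\log^2n/K .
\]
\item[ii)] The number of pairs $(W,D)$ with $2p+10\le W\le\bar W$ and $D\le\bar D$ that reach accuracy $ck^{-\beta}$ on $\cP_n(3\cdot2^p)$ is at most
\[
C(\bar W+\bar D)V\log^2n/K .
\]
\end{itemize}
The constants $c,C$ and the required size of $n$ depend only on $\alpha,\beta,p,C_0$ and $\delta$.
\end{thm}

In part i) the density bound may depend on $n$. Note that it plays no role in Theorem \ref{thm1}, and it does not appear in the error bound of \cite{shi}. Part ii) keeps the density bound fixed and lets the width vary as well.

Corollary 1 of \cite{shi} uses a fixed width and the depth $21\beta^2M\lceil\log_2(8M)\rceil$, with $M$ of order $n^{\kappa/2}$. The next result covers networks of this size.

\begin{cor}\label{cor1}
Let $\alpha<2\beta/(2\beta+p)$, and fix $W\ge W_0$ and $A>0$.
\begin{itemize}
\item[i)] At most $n^{\alpha\kappa}\log^Cn$ depths $D\le n^{\kappa/2}\log^2n$ reach accuracy $c\rho_n$ on $\cP_n(\infty)$.
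\item[ii)] At most $\log^Cn$ depths $D\le n^{\kappa/2}\log^2n$ reach accuracy $n^{-\beta/(2\beta+p)}\log^An$ on $\cP_n(\infty)$.
\item[iii)] If also $\alpha<1/4$, then only a vanishing fraction of the width--depth pairs in $[W_0,n^{\kappa/4}]^2$ reach accuracy $c\rho_n$ on $\cP_n(3\cdot2^p)$.
\end{itemize}
\end{cor}

For $\alpha<1/2$, part i) excludes all but a vanishing fraction of the values of $M$. For example, let $\beta=1$ and $p=2$, and let $P_1$ be known. The offset estimator has rate $n^{-1/4}$ at each of these architectures. At almost all of them the weighted estimator is no better than $n^{-(1-\alpha)/4}$, and this exponent tends to $1/8$ as $\alpha\uparrow1/2$.

Moving to much shallower or much deeper networks does not repair the loss.

\begin{cor}\label{cor2}
Let $q=P_1$, fix $W\ge W_0$, and suppose that
\[
\alpha<\min\Big\{\frac{2\beta}{4\beta+p},\ \frac{p}{2\beta+2p}\Big\}.
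\]
For every $D^*\ge1$, the fraction of depths $D\le D^*$ that reach accuracy $\rho_n/\log^6n$ on $\cP_n$ is at most $Cn^{-\{(1-\alpha)\kappa-\alpha\}/2}$. This bound tends to zero and does not depend on $D^*$.
\end{cor}

Together with Theorem \ref{thm1} i), this identifies $\rho_n$ as the rate of the weighted method, up to logarithmic factors and the exceptional depths. For very large depths the proof uses a discrete covariate distribution, which $\cP_n$ allows.

\section{A least favorable example}\label{example}

The population has a small high-risk group, in which $g$ is constant, and a large low-risk group, which carries the fine structure of $g$. They occupy the regions
\[
\cH=[0,\tfrac13)\times[0,1]^{p-1},\qquad \cL=[\tfrac23,1)\times[0,1]^{p-1},
\]
with $F(\cH)=2\pi$ and $F(\cL)=1-2\pi$. Let $k$ and $K$ be as in Theorem \ref{thm2}. Put $a=\epsilon k^{-\beta}$, where $\epsilon\in(0,1/2)$ will be chosen in terms of $\delta$. By (\ref{cond}),
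\begin{equation}\label{amp}
a\le\rho_n,\qquad n\pi a^2\le\epsilon^2K .
\end{equation}

\subsection{The low-risk group}

Divide $\cL$ into $K$ congruent boxes by cutting each side into $k$ parts, and halve each box along the first coordinate. Shrink each half by a factor $2$ about its center. This gives $K$ pairs of \emph{cells} $(Q_i^+,Q_i^-)$. On $\cL$, let $F$ be uniform on the union of the cells.

Let $\varphi_i^\pm$ be a smooth bump with values in $[0,1]$ that equals one on $Q_i^\pm$ and is supported inside the corresponding half-box. We take all bumps to be rescalings of one function, so their derivatives of order at most $\beta$ are $O(k^\beta)$. Let $\varphi_0$ be a fixed smooth non-decreasing function that is zero on $[0,1/3]$ and one on $[2/3,1]$. As in Assouad's construction, for $\omega\in\{-1,1\}^K$ set
\[
g(x)=\varphi_0(x^{(1)})\log\pi+a\sum_{i=1}^K\omega_i\{\varphi_i^+(x)-\varphi_i^-(x)\}.
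\]
Thus $g=0$ on $\cH$, and $g=\log\pi\pm a\omega_i$ on $Q_i^\pm$.

\subsection{The high-risk group}

Put
\[
J=\Big\lfloor\frac{n\pi}{K\log^2n}\Big\rfloor,\qquad r=\frac{n\pi}{2JK}\in[\tfrac12\log^2n,\ \log^2n].
\]
Cut $\cH$ along the first coordinate into $J$ equal half-open \emph{blocks} $\cH_1,\ldots,\cH_J$. Let $T_j$ be the affine map from $\cH_j$ onto $\cL$ that stretches and shifts the first coordinate. The cells and pairs of $\cH_j$ are the preimages under $T_j$ of those of $\cL$.

Divide each of the $2JK$ cells of $\cH$ into $R^p$ congruent boxes by cutting each side into $R$ parts. Select one of these boxes, called the \emph{spot} of the cell. On $\cH$, let $F$ be uniform on the union of the spots. For part i) of Theorem \ref{thm2}, $R$ is the integer supplied by Lemma \ref{lm3} below. For part ii) we take $R=1$, and the density is then at most $3\cdot2^p$.

Let $\bar\eta=\{\psi(\log\pi+a)+\psi(\log\pi-a)\}/2=(1+o(1))\pi$. Whatever $\omega$ and the spots are,
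\[
P_1=\pi+(1-2\pi)\bar\eta=(2+o(1))\pi,\qquad \mu=2\pi,\qquad \mu_1=\pi/P_1 .
\]
Hence all four assumptions hold. Our \emph{prior} chooses $\omega$ and the spots independently and uniformly.

\subsection{Why weighting fails}

We give an informal account before the proof. A cell of $\cH$ holds about $r$ controls, each of weight nearly one. Fitting the sign of the sampling noise in one pair of such cells lowers $L_q$ by a constant. Fitting the true sign $\omega_i$ in one pair of cells of $\cL$ lowers $L_q$ by about $n\pi a^2/K\le\epsilon^2$. A network that can store a limited number of signs should therefore store noise.

Suppose that a minimizer nevertheless recovers $\omega$. Two additional layers can redirect one block of $\cH$ to $\cL$, and a third can amplify the output there. The stored signs now fit the noise in that block, for a rearranged sample with the same distribution as the original one. So the expected optimal training loss falls by a multiple of $K$ from depth $D$ to depth $D+3$. Its total fall is only of order $V\log^2n$, which limits the number of such depths.

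\section{Concluding remarks}\label{conclu}

The rate in \cite{shi} concerns a fixed population, and our results do not contradict it. They show that, outside a small set of depths, any version that is uniform in the case proportion must lose a factor $P_1^{-\beta/(2\beta+p)}$, up to logarithms. The loss comes entirely from the second step. It is avoided by using the estimated case proportion in an offset instead of in the weights.

Several questions remain open. We bound the number of exceptional depths, but we do not prove that there are none. For the same reason we do not cover a depth chosen from the data. The counting argument needs many depths, so it gives no separation for wide networks of bounded depth. At fixed width we need a density bound that grows with $n$. Finally, like the theory in \cite{shi}, ours concerns global minimization, and early-stopped gradient descent may behave differently.

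\appendix
\section*{Appendix}
\subsection*{Proof of theorems and corollaries}

Each $\cG(W,D)$ has a countable dense subset in the uniform norm. Being a minimizer and having error less than $\rho$ are open conditions. Hence the suprema and events below are measurable, and minimizers can be selected measurably.

Since $|\psi''|\le\psi'$, we have $e^{-|v|}\le\psi'(s+v)/\psi'(s)\le e^{|v|}$. We integrate twice, as in \cite{bach}, and use $e^{-v}+v-1\ge v^2/(2+v)$ for $v\ge0$. This gives
\begin{equation}\label{breg}
\frac{\psi'(s)d^2}{2+|d|}\ \le\ l_y(s+d)-l_y(s)-\{\psi(s)-y\}d\ \le\ \psi'(s)d^2,
\end{equation}
where the upper bound requires $|d|\le1$. The first lemma applies the offset symmetrization of \cite{liang} and keeps track of the size $t$ of the weighted residuals.

\begin{lem}\label{lm1}
Fix $q$. Consider at most $2n$ independent points $x_i$ with fixed labels $y_i$, and let $L_q$ be their loss (\ref{obj}). Put $M_y=w_y\sum_{i:y_i=y}\mathrm{Law}(x_i)$ and $M=M_0+M_1$. Suppose that $dM_1=e^s\,dM_0$ with $|s|\le B$, and that $\eta=\psi(s)$ satisfies $w_{y_i}|\eta(x_i)-y_i|\le t$ almost surely for each $i$. Let $\nu(u)=\int\eta(1-\eta)(u-s)^2\,dM$. Then
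\[
\E\sup_{u\in\cG(W,D)}\Big\{\frac{\nu(u)}{8B}+L_q(s)-L_q(u)\Big\}\le CtB\,V(W,D)\log n .
\]
Also, $\E\{L_q(u)-L_q(s)\}\le\nu(u)$ for every fixed $u$ with $|u-s|\le1$ $M$-almost everywhere.
\end{lem}

\begin{proof}
Write $d=u-s$. Since $dM_1=\eta\,dM$ and $dM_0=(1-\eta)\,dM$, the sum $\sum_iw_{y_i}\{\eta(x_i)-y_i\}d(x_i)$ has mean zero. The last claim thus follows from (\ref{breg}).

For $u\in\cG(W,D)$ we have $|d|\le2B$. So (\ref{breg}) gives $L_q(u)-L_q(s)\ge\sum_i\zeta_i$, where
\[
\zeta_i=w_{y_i}\Big\{(\eta-y_i)d+\frac{\eta(1-\eta)d^2}{4B}\Big\}(x_i).
\]
As $\eta(1-\eta)\le|\eta-y_i|$, we have $|\zeta_i|\le\frac32w_{y_i}|\eta(x_i)-y_i||d(x_i)|\le3tB$. Moreover,
\[
\sum_i\E\zeta_i=\frac{\nu(u)}{4B},\qquad
\sum_i\E\zeta_i^2\le\frac{9t}4\Big\{\int(1-\eta)d^2\,dM_1+\int\eta d^2\,dM_0\Big\}=\frac{9t}2\,\nu(u).
\]
With $\lambda=1/(36tB)$, the quantity inside the supremum is therefore at most $\sum_i(\E\zeta_i-\lambda\E\zeta_i^2-\zeta_i)$.

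Put $\chi_i=\zeta_i-\lambda\zeta_i^2/2$, so that $\chi_i^2\le2\zeta_i^2$. Let primes refer to an independent copy of the points. Then
\[
\zeta_i'-\lambda\zeta_i'^2-\zeta_i=\chi_i'-\chi_i-\tfrac\lambda2(\zeta_i'^2+\zeta_i^2).
\]
By Jensen's inequality and random exchange of $x_i$ with $x_i'$, the expected supremum is at most
\[
2\,\E\sup_u\sum_i\big(U_i\chi_i-\tfrac\lambda4\chi_i^2\big),
\]
where the $U_i$ are independent uniform signs. Condition on the points. Each summand is $Ct$-Lipschitz in $u(x_i)\in[-B,B]$, so passing to the cover in (F1) costs at most $Ct$. For each element of the cover,
\[
\E_U\exp\Big\{\frac\lambda2\sum_i\big(U_i\chi_i-\tfrac\lambda4\chi_i^2\big)\Big\}\le1 .
\]
Hence the expected maximum is at most $2/\lambda$ times the logarithm of the size of the cover.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
We apply Lemma \ref{lm1} with $t=1$. In part i), $s=g$. In part ii), $s=g+\gamma$ and $|s|\le\log(2/\pi)\le B$. In both cases $s\in\mathcal W_B^\beta$. Let $u^*\in\cG(W,D)$ be the truncated approximation of $s$ from (F2), and let $\Delta\le1$ be its uniform error. Lemma \ref{lm1} shows that a minimizer $\hat u$ satisfies
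\[
\E\nu(\hat u)\le8B\{CB\,V(W,D)\log n+\nu(u^*)+1/n\}.
\]

In part i), $M=nF$. Assumption \ref{a2} gives $\nu(u)\ge n\pi\|u-s\|_1^2/4$ and $\nu(u^*)\le3n\pi\Delta^2$. In part ii),
\[
\eta(1-\eta)\,dM=\frac n2\Big\{\frac{P_1}{\psi(g)}+\frac{1-P_1}{1-\psi(g)}\Big\}^{-1}dF,
\]
and the expression in braces lies in $[1/2,8]$. Hence $\nu(u)\ge n\|u-s\|_1^2/16$ and $\nu(u^*)\le n\Delta^2$.

With $m=n\pi$ in part i) and $m=n$ in part ii), it follows that
\[
\E\|\hat u-s\|_1^2\le C\{V(W,D)/m+\Delta^2\}\log^3n .
\]
When $(W,D)$ is tuned to $m$, this is at most $m^{-2\beta/(2\beta+p)}\log^Cn$.
\end{proof}

We now prepare for Theorem \ref{thm2}. The law is drawn from the prior of Section \ref{example}. The terms ``case i)'' and ``case ii)'' refer to the two parts of the theorem.

Let $N_y$ be the number of observations in $\cH$ with label $y$, and put $\cC=(N_0,N_1,q)$. The distribution of $\cC$ is the same for all $\omega$ and all spots, so conditioning on $\cC$ does not change the prior. The weight $q$ is a function of $N_0$, $N_1$ and $\tilde\mu$. Therefore, given $\cC$ and the law, the cases and controls in $\cH$ and in $\cL$ form four independent i.i.d.\ samples.

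Call $\cC$ \emph{typical} if $2N_1/n$, $N_0/(n\pi)$ and $q/(2\pi)$ all lie in $[0.99,1.01]$. By Chebyshev's inequality and (\ref{phat}), this has probability $1-o(1)$. \emph{Until the proof of Theorem \ref{thm2}, we condition on a typical $\cC$.} Expectations include the prior. All $o(1)$ terms are uniform in $\cC$ and in the integers allowed by (\ref{cond}).

Define the constants
\[
s_H=\log\frac{qN_1}{(1-q)N_0},\qquad
s_L=\log\pi+\log\frac{q(n-N_1)(1-\bar\eta)}{(1-q)(n-N_0)\bar\eta}.
\]
They satisfy $|s_H|\le0.1$ and $|s_L-\log\pi|\le0.1$. Let $u_0$ equal $s_H$ on $\cH$ and $s_L$ on $\cL$, with linear interpolation in between. It belongs to every $\cG(W,D)$. The \emph{gain} of $u$ is
\[
G(u)=L_q(u_0)-L_q(u).
\]
Write $G_\cH$, $G_\cL$ and $G_j$ for the contributions of the observations in $\cH$, $\cL$ and $\cH_j$. We will follow the quantity
\[
\Phi(W,D)=\E\sup_{u\in\cG(W,D)}G(u),
\]
which is non-negative and non-decreasing in both arguments.

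\begin{lem}\label{lm2}
With suprema taken over $\cG(\bar W+1,\bar D+3)$,
\[
\E\sup G_\cH\le CV\log^2n,\qquad \E\sup G_\cL\le3\epsilon^2K+C\pi V\log^2n .
\]
\end{lem}

\begin{proof}
Condition on the law, and note that $V(\bar W+1,\bar D+3)\le CV$. For the observations in $\cH$, Lemma \ref{lm1} applies with $s=s_H$ and $t=1$. This gives the first bound.

For the observations in $\cL$ it applies with $s=s_L+g-\log\pi$. Both $q$ and $\psi(s)$ are at most $3\pi$ there, so we may take $t=3\pi$. On these observations write
\[
G_\cL(u)=\{L_q(u_0)-L_q(s)\}+\{L_q(s)-L_q(u)\}.
\]
The first term has mean at most $\nu(u_0)\le a^2M_1(\cL)\le3n\pi a^2\le3\epsilon^2K$, by (\ref{amp}). The supremum of the second has mean at most $C\pi V\log^2n$.
\end{proof}

In case i) there is no spare unit to remember which region an input came from. Amplifying the output may then damage the fit on $\cH$. The next lemma will limit this damage. It is a dimension count, in the spirit of \cite{sontag}. Put $S=2\bar W^2\bar D$. Call a spot \emph{flat} for $u$ if the oscillation of $u$ on it is at most $1/n$. Call the spots \emph{generic} if, for every $u\in\cG(\bar W,\bar D)$, all but at most $S$ of them are flat.

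\begin{lem}\label{lm3}
There is an integer $R$, depending on $n,k,\bar W$ and $\bar D$, for which the spots are generic with prior probability at least $1-1/n$.
\end{lem}

\begin{proof}
Choose independent uniform points $z_Q$ in the cells $Q$ of $\cH$, and let the spot of $Q$ be the box containing $z_Q$. This realizes the prior for every $R$.

Every member of $\cG(\bar W,\bar D)$ is the restriction of a network $u_\vartheta$ with one common architecture and parameter $\vartheta\in\mathbb R^S$. Let $\Sigma_\vartheta$ be the set of points of $\mathbb R^p$ that have no neighborhood on which $u_\vartheta$ is affine. It lies in a finite union of hyperplanes. The map $(\vartheta,x)\mapsto u_\vartheta(x)$ is semialgebraic. By the Tarski--Seidenberg theorem, so is the set
\[
\{(\vartheta,z_0,\ldots,z_S):z_0,\ldots,z_S\in\Sigma_\vartheta\}.
\]
Its fibers over $\vartheta$ have dimension at most $(S+1)(p-1)$. Its own dimension is thus at most $S+(S+1)(p-1)<(S+1)p$. Projection and closure do not increase the dimension of a semialgebraic set \cite[Section 2.8]{bochnak}. So the closure of its projection to $(z_0,\ldots,z_S)$ is a Lebesgue null set.

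Almost surely, no tuple of $S+1$ distinct points $z_Q$ lies in this closed set. Hence there is a random $d>0$, not depending on $R$, such that the open maximum-norm balls of radius $d$ about the $z_Q$ lie in $[0,1]^p$ and no $\Sigma_\vartheta$ meets more than $S$ of them. On each remaining ball, a member of $\cG(\bar W,\bar D)$ is affine and bounded by $B$. If $R>1/d$, its oscillation on the corresponding spot is at most $B/(Rd)$. It remains to choose $R$ with $\PP(d<nB/R)\le1/n$.
\end{proof}

We next list what three additional layers can do. For $b\in[0,0.1]$ and $\theta\in[-4,-3]$, put
\[
\phi(v)=\begin{cases}s_H+b,&v>\log\pi,\\ s_H-b,&v\le\log\pi,\end{cases}
\qquad
\phi_\theta(v)=\begin{cases}v,&v\ge\theta,\\ \phi(v),&v<\theta.\end{cases}
\]

\begin{lem}\label{lm4}
Let $u\in\cG(W,D)$, let $j\le J$, and let $Z\subset\cH\cup\cL$ be finite. Each row below agrees on $Z$ with a member of the stated class. In row (b) we assume that $u$ is not constant.
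\begin{center}
\begin{tabular}{ccccc}
\toprule
& on $\cH\setminus\cH_j$ & on $\cH_j$ & on $\cL$ & class\\
\midrule
(a) & $u$ & $s_H$ & $s_L$ & $\cG(W,D+3)$\\
(b) & $\phi_\theta\circ u$ & $\phi_\theta\circ u\circ T_j$ & $s_L$ & $\cG(W,D+3)$\\
(c) & $u$ & $\phi\circ u\circ T_j$ & $s_L$ & $\cG(W+1,D+3)$\\
\bottomrule
\end{tabular}
\end{center}
\end{lem}

\begin{proof}
On the finite set $Z$, the indicators $I_j$ of $\cH_j$ and $I_L$ of $\cL$ agree with linear combinations of six ReLU functions of $x^{(1)}$. A first hidden layer with $p+6$ units therefore provides $x$, $I_j$ and $I_L$.

Let $T$ be an affine map with $T(\cH_j)\subset[0,1]^p$, let $x^*\in[0,1]^p$, and let $A$ be large. A second layer with $2p+1$ units provides
\[
\tau(x)=\sigma(x-I_j-I_L)+\sigma\big(Tx-A(1-I_j)\big)+x^*\sigma(I_L),
\]
where the operations act coordinatewise. On $Z$, this equals $x$ in $\cH\setminus\cH_j$, $Tx$ in $\cH_j$, and $x^*$ in $\cL$. The network $u\circ\tau$ has width at most $W$ and depth at most $D+2$. One more layer can apply any continuous piecewise linear map $\mathbb R\to[-B,B]$ with at most eight knots.

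For (b), take $T=T_j$. The range of $u$ is a non-degenerate interval, so we can choose $x^*$ with $u(x^*)$ outside the finite set $u(\tau(Z\cap\cH))$. On that set, $\phi_\theta$ agrees with a map having five knots: two for each jump and one at $B$. A narrow spike with three more knots sends $u(x^*)$ to $s_L$.

For (a), first let $u$ be non-constant. Take $T$ to be a constant map with value $x^{**}$. Choose $x^*$ and $x^{**}$ so that $u(x^*)$ and $u(x^{**})$ are distinct and lie outside $u(Z)$. The last layer is truncation to $[-B,B]$, modified by two narrow spikes that send these values to $s_L$ and $s_H$. This uses eight knots. If $u$ is constant, row (a) is a step function of $x^{(1)}$ with at most three jumps, and one hidden layer suffices.

For (c), take $T=T_j$ and any $x^*$. The extra unit carries $3BI_j+6BI_L$ through the layers, and we add it to $u\circ\tau$. On the three regions the sum lies in $[-B,B]$, $[2B,4B]$ and $[5B,7B]$, respectively. The required output is obtained with knots at $-B,B,2B,4B,5B$ and two knots near $3B+\log\pi$.
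\end{proof}

The next lemma is the main step. Call $(W,D)$ \emph{successful} if, with probability at least $\delta/4$ given $\cC$, some minimizer in $\cG(W,D)$ has error less than $\epsilon a$. Put $c_0=\delta^2/1000$, and fix $\epsilon$ so small that
\begin{equation}\label{eps}
3\epsilon^2+2\epsilon+5c_0\sqrt\epsilon\le c_0^2/16 .
\end{equation}

\begin{lem}\label{lm5}
Let $(W,D)$ be successful, with $W\le\bar W$ and $D\le\bar D$. In case i), assume that $rS\le\epsilon K$ and put $W'=W$. In case ii), put $W'=W+1$. Then
\[
\Phi(W',D+3)\ge\Phi(W,D)+c_0^2K/8 .
\]
\end{lem}

\begin{proof}
\emph{Step 1: the cell counts.} For a cell $Q$ of $\cH$, let $N_y(Q)$ be the number of its observations with label $y$. Put
\[
\Lambda_Q(v)=qN_1(Q)\,l_1(v)+(1-q)N_0(Q)\,l_0(v),\qquad
\xi_Q=-\frac{d\Lambda_Q}{dv}(s_H).
\]
We call $\xi_Q$ the score of the cell. Explicitly,
\[
\xi_Q=qN_1(Q)\{1-\psi(s_H)\}-(1-q)N_0(Q)\psi(s_H).
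\]
The case counts and the control counts are independent multinomial vectors with equal cell probabilities. The means of $qN_1(Q)$ and $(1-q)N_0(Q)$ lie in $[0.97r,1.03r]$. By the choice of $s_H$ we have $\E\xi_Q=0$, and so $\E\xi_Q^2\le3r$.

Call the counts \emph{regular} if $qN_1(Q)$ and $(1-q)N_0(Q)$ lie in $[0.9r,1.1r]$ for every $Q$. There are fewer than $n$ cells and $r\ge\frac12\log^2n$. By Chernoff's bound, the counts are regular with probability $1-o(1)$.

Select a minimizer $\widehat g\in\cG(W,D)$, with error less than $\epsilon a$ whenever this is possible. Let $\cE$ be the event that $\widehat g$ has such an error, that the counts are regular and, in case i), that the spots are generic. Then $\PP(\cE)\ge\delta/5$. Every constant function has error at least $(1-2\pi)a$, so $\widehat g$ is not constant on $\cE$.

For the $i$th pair $(Q,\tilde Q)$ of block $j$, put $\Xi_{ji}=|\xi_Q-\xi_{\tilde Q}|$. Condition on the case counts and on $m=N_0(Q)+N_0(\tilde Q)$. Then $N_0(Q)$ is binomial with parameters $m$ and $1/2$, and its point probabilities are at most $m^{-1/2}$. The difference $\xi_Q-\xi_{\tilde Q}$ is affine in $N_0(Q)$, with slope at least $1/2$ in absolute value. Since $\PP(m<r)=o(1)$, we obtain
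\[
\PP(\Xi_{ji}\le z\sqrt r)\le4z+o(1).
\]
For $z=\delta/100$ this is at most $\delta/10$. Therefore
\begin{equation}\label{gap}
\E(1_\cE\,\Xi_{ji})\ge c_0\sqrt r .
\end{equation}

\emph{Step 2: a rearranged sample.} Let $I$ be uniform on $\{1,\ldots,J\}$ and independent of everything so far. Whether or not $\cE$ occurs, construct a sample $\cS^\circ$ as follows.
\begin{itemize}
\item In each block other than $\cH_I$, keep the spots and the observations.
\item In the $i$th pair of $\cH_I$, order the two count vectors $(N_0(Q),N_1(Q))$ by their scores, breaking ties lexicographically. Give the larger to the cell on whose image under $T_I$ we have $g=\log\pi+a$, and the smaller to the other cell. Then draw new spots in $\cH_I$, and draw the assigned numbers of cases and controls uniformly from them.
\item In $\cL$, draw a new sign vector, and then draw $n-N_1$ new cases and $n-N_0$ new controls from the corresponding law.
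\end{itemize}

As unordered labeled samples, $\cS^\circ$ and $\cS$ have the same distribution. To see this, condition on $I$. The counts in $\cH$ are independent of $\omega$ and of the spots, and their law is invariant under exchanges within pairs. The second operation sorts each pair and then orients it by the independent uniform sign $\omega_i$. It therefore preserves the law of the counts. The spots remain independent, uniform and independent of the counts, and the observations are uniform on them. The new data in $\cL$ are independent of all this, as they are in $\cS$.

Let $G^\circ$ denote the gain on $\cS^\circ$, and put $b=c_0/(2\sqrt r)$. Apply Lemma \ref{lm4} to $\widehat g$, with $j=I$ and with $Z$ the set of points of $\cS^\circ$. Off $\cE$ we use row (a). On $\cE$ we use row (b) in case i) and row (c) in case ii). For row (b), choose $\theta\in[-4,-3]$ outside the ranges of $\widehat g$ on its flat spots, where the spots are the original ones. This is possible because these ranges are intervals of total length less than one. The choice is made before the new points are drawn. For the resulting network $u^\circ$,
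\begin{equation}\label{comp}
\Phi(W',D+3)\ge\E G^\circ(u^\circ)=\E\sum_{j\ne I}G_j^\circ(u^\circ)+\E G_I^\circ(u^\circ),
\end{equation}
since $u^\circ=u_0$ at the observations in $\cL$.

\emph{Step 3: the retained blocks.} Rows (a) and (c) do not change the fit on these blocks. Consider row (b). Any value that is changed moves into $[-0.2,0.2]$, where $l_0$ and $l_1$ are less than $0.8$. A spot has total weight at most $2.2r$, so its loss rises by at most $2r$.

A flat spot suffers no rise at all. If its values are above $\theta$, they are unchanged. Otherwise they are all below $\theta\le-3$. In that case the old loss of its cases alone is at least $3\times0.9r$, while its new total loss is at most $0.8\times2.2r$.

At most $S$ spots are not flat, so the total rise is at most $2rS\le2\epsilon K$. Now $I$ is independent of $(\cS,\widehat g)$, and $\E G(\widehat g)\ge\Phi(W,D)-1/n$. Hence
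\begin{align}
\E\sum_{j\ne I}G_j^\circ(u^\circ)
&\ge(1-1/J)\,\E G_\cH(\widehat g)-2\epsilon K\notag\\
&\ge\Phi(W,D)-\frac1n-\E\sup G_\cL-\frac1J\,\E\sup G_\cH-2\epsilon K\notag\\
&\ge\Phi(W,D)-\{3\epsilon^2+2\epsilon+o(1)\}K.\label{old}
\end{align}
The last line uses Lemma \ref{lm2} and (\ref{cond}), by which $\pi V\log^2n$ and $V\log^2n/J$ are both at most $2K/\log n$.

\emph{Step 4: the rearranged block.} Off $\cE$ its gain is zero. Condition on the original law, on $\cS$ and on $I$, and suppose that $\cE$ occurs. For a cell $Q$ of $\cH_I$, let $\Lambda_Q^\circ$ and $\xi_Q^\circ$ be computed from the new counts, and let $\omega_Q$ be the sign of $g-\log\pi$ on $T_IQ$. With sums taken over the cells of $\cH_I$, the construction gives
\[
\sum_Q\omega_Q\xi_Q^\circ=\sum_{i=1}^K\Xi_{Ii},\qquad \sum_Q(\xi_Q^\circ)^2=\sum_Q\xi_Q^2 .
\]
Let $e_Q$ and $e_Q^*$ be the fractions of the volume of $T_IQ$ on which $|\widehat g-g|\ge a$ and $|\widehat g-g|\ge1$, respectively. Each cell of $\cL$ has $F$-mass at least $1/(4K)$, so Markov's inequality gives
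\[
\sum_Qe_Q\le4\epsilon K,\qquad \sum_Qe_Q^*\le4aK .
\]

The spots of $\cH_I$ were redrawn. Hence, for each new observation $x$ in $Q$, whether a case or a control, $T_Ix$ is uniform on $T_IQ$. It follows that $\phi(\widehat g(T_Ix))$ equals $s_H-\omega_Qb$ with some probability $e\le e_Q$, which is the same for both labels, and equals $s_H+\omega_Qb$ otherwise. The second derivative of $\Lambda_Q^\circ$ is at most $2.2r/4\le r$. So the expected gain of row (c) in $Q$ is
\[
\Lambda_Q^\circ(s_H)-(1-e)\Lambda_Q^\circ(s_H+\omega_Qb)-e\Lambda_Q^\circ(s_H-\omega_Qb)
\ \ge\ b\,\omega_Q\xi_Q^\circ-2b|\xi_Q^\circ|e_Q-\tfrac12rb^2 .
\]
Row (b) differs from row (c) here only if $\widehat g(T_Ix)\ge\theta$. Since $\log\pi+a+1<-4$, this has probability at most $e_Q^*$. The additional expected loss in $Q$ is at most $2.2r(B+1)e_Q^*$. Summed over $Q$, it is $O(rBaK)=o(K)$, by (\ref{amp}).

Finally, the Cauchy--Schwarz inequality and $e_Q^2\le e_Q$ give
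\[
\E\Big(1_\cE\sum_Q|\xi_Q^\circ|e_Q\Big)\le(6Kr)^{1/2}(4\epsilon K)^{1/2}\le5K\sqrt{r\epsilon}.
\]
Summing over the $2K$ cells and using (\ref{gap}), we get
\begin{equation}\label{new}
\E G_I^\circ(u^\circ)\ge K\{bc_0\sqrt r-10b\sqrt{r\epsilon}-rb^2-o(1)\}
=K\{c_0^2/4-5c_0\sqrt\epsilon-o(1)\}.
\end{equation}
The lemma follows from (\ref{comp}), (\ref{old}), (\ref{new}) and (\ref{eps}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Take $c=\epsilon^2$, so that $ck^{-\beta}=\epsilon a$. In case i), if $rS>\epsilon K$, then
\[
\bar D\le\bar DrS/(\epsilon K)\le CV\log^2n/K,
\]
and there is nothing to prove. So we may assume that Lemma \ref{lm5} applies.

In case i), partition the architectures into at most three chains, in which $(\bar W,D)$ is followed by $(\bar W,D+3)$. In case ii), partition them into at most $3\bar W+\bar D$ chains, in which $(W,D)$ is followed by $(W+1,D+3)$. It suffices to bound the count in one chain by $CV\log^2n/K$.

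Fix a typical $\cC$, and suppose that the chain has $m\ge1$ successful members. Along the chain, extended by one final step, $\Phi$ is non-negative and non-decreasing. Lemmas \ref{lm2} and \ref{lm5} give
\[
m\,c_0^2K/8\le\Phi(\bar W+1,\bar D+3)\le CV\log^2n+3\epsilon^2K .
\]
By (\ref{eps}), the last term is at most half of the left side. Hence $m\le m_*:=CV\log^2n/K$.

We now remove the conditioning. Suppose that $m'$ members of the chain reach accuracy $\epsilon a$ on the class in the theorem. The prior is supported on that class. For each of these members, the probability that an accurate minimizer exists, averaged over the prior and over $\cC$, is therefore at least $\delta$. Summing these probabilities gives
\[
m'\delta\le m'\,\PP(\cC\text{ is not typical})+m'\delta/4+m_* .
\]
For large $n$ this implies $m'\le2m_*/\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
For i) and ii), take $\bar W=W$ and $\bar D=\lfloor n^{\kappa/2}\log^2n\rfloor$. For iii), take $\bar W=\bar D=\lfloor n^{\kappa/4}\rfloor$. In each case $V\le Cn^\kappa\log^5n$.

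For i) and iii), take $k=\lceil(n\pi)^{1/(2\beta+p)}\rceil$. Then $K\asymp n^{(1-\alpha)\kappa}$ and $k^{-\beta}\asymp\rho_n$. For ii), take the largest $k$ with $ck^{-\beta}\ge n^{-\beta/(2\beta+p)}\log^An$, where $c$ is the constant of Theorem \ref{thm2}. Then $K\asymp n^\kappa\log^{-Ap/\beta}n$.

Condition (\ref{cond}) holds because $0<\alpha<1-\kappa$. Parts i) and ii) now follow from Theorem \ref{thm2} i). By Theorem \ref{thm2} ii), the fraction in iii) is at most $n^{(\alpha-1/4)\kappa}\log^Cn$.
\end{proof}

Very deep networks fail by ordinary overfitting. The next lemma uses the known idea of converting a training gain into an error bound \cite{fan,looping}.

\begin{lem}\label{lm6}
Let $q=P_1$ and fix $W\ge W_0$. Let $N\to\infty$ with $N\le n/\log^2n$. There is a law in $\cP_n$ under which the following holds with probability $1-o(1)$. For every $D\ge W_0$ with $D^2/\log^2D\ge CN$, every minimizer in $\cG(W,D)$ has error at least $c\{N/(n\log n)\}^{1/2}$.
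\end{lem}

\begin{proof}
Let $g\equiv\log\{\pi/(1-\pi)\}$, so that $q=\pi$. Let $F$ be uniform on the points $z_i=(i/N,0,\ldots,0)$, $1\le i\le N$. Let $d_i$ be the number of cases at $z_i$ minus the number of controls there, and put $U=\sum_i|d_i|\le2n$.

Each $d_i$ is a difference of two independent binomial variables with parameters $n$ and $1/N$. Hence $\E U\ge c\sqrt{nN}$. Changing one observation changes $U$ by at most two, so $\mathsf{Var}(U)\le Cn$ by the Efron--Stein inequality. By Chebyshev's and Bernstein's inequalities, with probability $1-o(1)$,
\[
U\ge c\sqrt{nN},\qquad \max_i|d_i|\le C\sqrt{n\log n/N}.
\]

Any pattern of values $\pm1/(2N)$ at the $z_i$ extends to a $1$-Lipschitz function of $x^{(1)}$. By (F2) with $\beta=p=1$, a network of depth $D-1$ approximates it within $1/(4N)$. With a final ramp, we obtain $u\in\cG(W,D)$ such that $u(z_i)=g+b$ if $d_i\ge0$ and $u(z_i)=g-b$ otherwise, where $b=U/(2n)\le1$.

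The derivative of the loss at $z_i$, evaluated at $g$, is $-\pi(1-\pi)d_i$. The weights of all observations sum to $n$. So (\ref{breg}) gives
\[
L_q(g)-L_q(u)\ge\pi(1-\pi)(bU-nb^2)=\pi(1-\pi)\frac{U^2}{4n}\ge c\pi N .
\]
For any minimizer $\widehat g$, convexity now yields
\[
c\pi N-\frac1n\le L_q(g)-L_q(\widehat g)\le\pi N\max_i|d_i|\,\|\widehat g-g\|_1 .
\]
Since $n\pi N\to\infty$, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Take $k=\lceil(n\pi)^{1/(2\beta+p)}\rceil$, $K=k^p$ and $D_0=\lfloor(K/\pi)^{1/2}/\log^3n\rfloor$. The condition $\alpha<2\beta/(4\beta+p)$ says that $K/\pi$ is polynomially smaller than $n\pi$. So (\ref{cond}) holds for $\bar W=W$ and every $\bar D\le D_0$.

For $D>D_0$, apply Lemma \ref{lm6} with $N=\lfloor K/(\pi\log^9n)\rfloor$. Since $K/(n\pi)\ge\rho_n^2$, with probability $1-o(1)$ every minimizer has error at least $c\rho_n/\log^5n$. Thus no depth above $D_0$ reaches accuracy $\rho_n/\log^6n$.

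For the remaining depths, apply Theorem \ref{thm2} i) with $\bar D=\min\{D^*,D_0\}$, and note that $\cP_n(\infty)\subset\cP_n$. The number of depths that reach the accuracy is at most
\[
C\bar D^2\log^3n/K\le CD^*D_0\log^3n/K\le CD^*(\pi K)^{-1/2}.
\]
Finally, $\pi K\ge n^{(1-\alpha)\kappa-\alpha}$, and this exponent is positive because $\alpha<p/(2\beta+2p)$.
\end{proof}

\end{document}
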